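# The Optimal Local Hovering Rate of Underactuated Aerial Vehicles with Uncertain Spurious Forces under Smooth Time-Invariant Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** On many aerial platforms a control moment $\tau$ also produces a *spurious force* $S\tau$. We determine how fast one controller can restore hover when the constant matrix $S$ is known only to within $\gamma$ in spectral norm. The vehicle is a rigid body of weight $mg$ with full moment authority and one or two decoupled force directions. A continuously differentiable, time-invariant controller of any finite order can guarantee the local exponential rate $\lambda$ if and only if
$$\lambda^2<\frac{(\sqrt2-1)\,mg}{2\gamma\,(j_1+j_2)},$$
where $j_1\ge j_2\ge0$ are explicit effective tilt inertias. The nominal coupling does not appear. Every such rate is achieved by a geometric controller with closed-form gains and a linear filter of order at most eight. If one Lyapunov function must serve all couplings, $j_1+j_2$ is replaced by $2j_1$, and no filter is needed.

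## I. Introduction

Helicopters, ducted fans and multirotors with tilted or failed propellers cannot produce a control moment without also pushing on their center of mass. An underactuated vehicle must tilt to correct its position, so this spurious force acts during every correction. It also acts first: the force follows the moment instantly, while the tilt follows it after two integrations.

Several control methods address this coupling. It can be neglected in the design when it is small [2], [3]. In the planar case it can be removed by controlling the center of oscillation [4], or treated as an uncertainty in a robust design [5]. For general multirotors, Michieletto *et al.* [6] adapted the geometric controller of [7] by means of a zero-moment direction. Local asymptotic stability of a related scheme was proved in [8] under additional actuation conditions.

Orelli, Mizzoni and Franchi [1] recently introduced a canonical model for these platforms and gave a Lyapunov analysis of the law in [6]. Their gain conditions involve the coupling only through a norm bound $\gamma$. This suggests a question that appears not to have been asked: *if such a bound is all that is known, what is the fastest convergence to hover that a controller can guarantee?*

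This is a synthesis problem with a real matrix uncertainty. Exact synthesis is classical for one real parameter [9], [10] and for rank-one uncertainty [11]. For a full real block, the stability radius of a *given* loop is known [12]. The standard synthesis method requires a common quadratic Lyapunov function, which amounts to treating the block as complex [13]. That method turns out to be suboptimal here unless the two effective tilt inertias are equal. Table I summarizes the comparison.

**Table I. Closest prior work.**

| Work | Coupling or uncertainty | Controllers | Result |
|---|---|---|---|
| Martin *et al.* [4] | Known, planar vehicle | Flatness-based law | Exponential tracking |
| Michieletto *et al.* [8] | Known, restricted multirotors | Hierarchical law | Local asymptotic stability |
| Orelli *et al.* [1] | Norm-bounded, canonical model | Geometric law | Sufficient gain conditions (see Appendix B) |
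| [9]–[11] | Real scalar or rank one, linear plant | Linear time-invariant | Exact margins |
| Khargonekar *et al.* [13] | Full block, linear plant | Linear time-invariant | Exact for common quadratic Lyapunov functions |
| **This work** | Full real block, canonical model | All $C^1$ time-invariant laws of finite order | **Optimal local rate and explicit controllers** |

Theorem 1 gives the optimal local rate over all $C^1$ time-invariant controllers of finite order, for constant couplings in a ball with arbitrary center. Theorem 2 gives the best rate that a common Lyapunov function can certify. For a platform with one decoupled direction and a ball centered at zero, the law of [6] achieves every rate below this second limit, with suitable gains and heading vector. Proposition 1 gives necessary and sufficient stability conditions for that law, with this heading vector and attitude gains proportional to the inertia. Such conditions are still needed, because the hypotheses of [1, Theorem 1], as stated, cannot all hold (Appendix B).

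The method follows Tannenbaum's use of analytic interpolation [9], which was recently applied to convergence rates of algorithms in [14]. Two further steps handle the real matrix uncertainty. First, testing an arbitrary controller against planar rotations produces a single bounded scalar function. (Rotations also occur as worst-case real perturbations of a fixed matrix in [15].) Second, a determinant identity shows that a filter can share the available margin between the two tilt axes without loss.

Section II presents the model and the controllers, Section III contains the analysis, and Section IV concludes. The Appendix treats the heading vector and the conditions of [1].

## II. Canonical Model and Admissible Controllers

Vector norms are Euclidean and matrix norms are spectral. A *contraction* is a real matrix of norm at most one. We write $\mathbb C_\lambda=\{s\in\mathbb C:\operatorname{Re}s>-\lambda\}$ and denote its closure by $\overline{\mathbb C}_\lambda$.

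### A. Canonical Model with Uncertain Coupling

In the model of [1], the body force is $Au_f+Bu_\tau$ and the moment is $Cu_\tau$, with $C\in\mathbb R^{3\times3}$ invertible. Setting $f=Au_f\in\operatorname{Im}A$, $\tau=Cu_\tau$ and $S=BC^{-1}$ gives
$$
\begin{aligned}
\dot p&=v, & m\dot v&=-mge_3+R(f+S\tau),\\
\dot R&=R\,\Omega^\times, & J\dot\Omega&=-\Omega^\times J\Omega+\tau .
\end{aligned}\tag{1}
$$
Here $p$ and $v$ are the position and velocity, $R\in SO(3)$ is the attitude, and $\Omega$ is the body angular velocity. The quantities $m,g>0$, $J=J^\top\succ0$ and $A$ are known. The coupling is an unknown element of
$$
\mathcal S=\{S\in\mathbb R^{3\times3}:\|S-S_0\|\le\gamma\},\qquad\gamma>0 .
$$
The bound used in [1] corresponds to $S_0=0$.

### B. Actuation Properties

We assume that $\operatorname{Im}A$ is a line (a decoupled direction) or a plane (a decoupled plane), and put $r=3-\operatorname{rank}A\in\{1,2\}$. Fix a unit vector $d_\star\in\operatorname{Im}A$ and a hovering attitude that maps it to $e_3$. Choose the body frame so that this attitude is $R=I$. Then $d_\star=e_3$, and $J$ need not be diagonal.

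Let the columns of $N\in\mathbb R^{3\times r}$ be an orthonormal basis of $(\operatorname{Im}A)^\perp$. Set $P=I-NN^\top$ and $E=e_3^\times N$. The columns of $E$ are orthonormal horizontal tilt axes, and
$$N^\top(\theta\times e_3)=E^\top\theta\qquad\text{for all }\theta\in\mathbb R^3 .$$

**Definition 1 (effective tilt inertias).** Choose the basis $N$ so that
$$E^\top J^{-2}E=\Sigma^{-2},\qquad \Sigma=\operatorname{diag}(j_1,\dots,j_r),\quad j_1\ge j_r>0 .$$
If $r=1$, set $j_2=0$. Define $l_i=\gamma j_i/(mg)$ and $L=\operatorname{diag}(l_1,\dots,l_r)$.

If $r=2$ and $d_\star$ is a principal axis, then $j_1$ and $j_2$ are the other two principal moments of inertia. In general, the matrices $U=J^{-1}E\Sigma$ and $T=J^{-1}U\Sigma$ satisfy
$$
U^\top U=I,\qquad U^\top J=\Sigma E^\top,\qquad E^\top T=I,\qquad JT=U\Sigma . \tag{2}
$$

### C. Static Hovering and Guaranteed Rates

Let $p_r$ be the reference position. Write $e_p=p-p_r$, $R=\exp(\theta^\times)$ and $x=(e_p,v,\theta,\Omega)$. For every $S$, the input $(f,\tau)=(mge_3,0)$ makes $x=0$ an equilibrium. All nearby inputs with $f\in\operatorname{Im}A$ are assumed available.

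An *admissible controller* has the form
$$
\dot z=F(x,\dot v,z),\qquad (f,\tau)=G(x,z),
$$
where $z$ has any finite dimension. The maps $F$ and $G$ are $C^1$ near the origin, do not depend on $S$, and satisfy $F(0,0,0)=0$ and $G(0,0)=(mge_3,0)$. This class includes integral action, observers, filtered accelerometer feedback and smooth adaptive laws started near a common estimate. Put $X=(x,z)$.

**Definition 2.** Let $\lambda>0$. An admissible controller

1. *guarantees* the rate $\lambda$ if there are $c,\varepsilon>0$ such that $\|x(t)\|\le ce^{-\lambda t}\|X(0)\|$ for all $t\ge0$, all $\|X(0)\|<\varepsilon$ and all constant $S\in\mathcal S$;
2. *certifies* the rate $\lambda$ if there are $c>0$ and a $C^2$ function $V(X)$ such that, on a neighborhood of the origin, $c^{-1}\|X\|^2\le V\le c\|X\|^2$ and $\dot V\le-2\lambda V$ for all $S\in\mathcal S$.

A certified rate is guaranteed, and it persists when $S$ varies with time inside $\mathcal S$.

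### D. Control Law

We use the three layers of [6]: a position controller, an attitude controller and a wrench mapper. Given positive gains $k_p,k_v,k_R,k_\Omega,\kappa$, define
$$
n(s)=k_R(k_vs+k_p),\qquad \chi(s)=s^2(s^2+k_\Omega s+k_R)+n(s),\qquad H(s)=\frac{s^2n(s)}{\chi(s)} .
$$

The known part of the coupling is absorbed by the shifted errors
$$q=e_p-\tfrac1mS_0J\theta,\qquad q_v=v-\tfrac1mS_0J\Omega .$$
This is a linearized form of the change of output in [4]. The position controller is
$$
f_r=mge_3-K_p(q+N\xi)-K_v(q_v+N\dot\xi), \tag{3}
$$
where $K_p=m(k_pNN^\top+\kappa^2P)$, $K_v=m(k_vNN^\top+2\kappa P)$, and $\xi\in\mathbb R^r$ is specified below.

The desired attitude is any smooth function of $f_r$ of the form
$$
R_d=\exp(\theta_d^\times),\qquad \theta_d=\tfrac1{mg}TN^\top f_r+O(\|f_r-mge_3\|^2). \tag{4}
$$
With $e_R=\frac12(R_d^\top R-R^\top R_d)^\vee$, the inputs are
$$
\tau=\Omega^\times J\Omega-k_RJe_R-k_\Omega J\Omega,\qquad f=PR^\top f_r . \tag{5}
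$$

The **static law** is (3)–(5) with $\xi=0$. The **filtered law** is (3)–(5) with
$$
\chi\!\left(\tfrac{d}{dt}\right)\eta=E^\top\theta,\qquad
\xi=g\,\frac{l_1^2-l_2^2}{4}\,D\,n\!\left(\tfrac{d}{dt}\right)\ddot\eta, \tag{6}
$$
where $D=\operatorname{diag}(1,-1)$ if $r=2$, and $D=1$ if $r=1$. The filter state is $z=(\eta,\dot\eta,\ddot\eta,\eta^{(3)})\in\mathbb R^{4r}$. Both $\xi$ and $\dot\xi$ are linear functions of $(z,\theta)$, so both laws are admissible.

**Remark 1.** For $r=2$ and $S_0=0$, the static law is the law studied in [1], with the heading vector of Appendix A and one difference. The wrench mapper in [1] also subtracts $PS\tau$ from $f$, which requires knowledge of $PS$. That term changes only the right-hand side of (13d) below. All our conclusions about the static law therefore hold with or without it.

## III. Convergence Rate Analysis

**Problem 1.** For system (1), find all rates that an admissible controller can guarantee, and all rates that an admissible controller can certify.

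The linearization of (1) at hover is
$$
m\ddot e_p=mg\,\theta\times e_3+\tilde f+S\tau,\qquad J\ddot\theta=\tau,\qquad \tilde f=f-mge_3\in\operatorname{Im}A . \tag{7}
$$
For any admissible controller, the closed loop satisfies
$$
\dot X=\mathcal A_SX+o(\|X\|), \tag{8}
$$
uniformly on the compact set $\mathcal S$, and $\mathcal A_S$ is affine in $S$.

### A. Constraints on Every Controller

A constant lateral force can be balanced only by tilting. The first lemma shows that this fixes the low-frequency response of the moment, whatever the controller.

**Lemma 1.** *Suppose that an admissible controller guarantees the rate $\lambda$. Then there is a strictly proper rational $2\times2$ matrix $M$, without poles in $\mathbb C_\lambda$, such that*
$$
M(s)=-s^2\operatorname{diag}(l_1,l_2)+O(s^4)\qquad\text{as }s\to0, \tag{9}
$$
*and $\det(I-\Delta M(s))\ne0$ for all $s\in\mathbb C_\lambda$ and all $2\times2$ contractions $\Delta$.*

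*Proof.* For an $r\times r$ contraction $\Delta$, take $S=S_0+\gamma N\Delta U^\top\in\mathcal S$. Then $S\tau=S_0\tau+Nd$, where $d=\Delta w$ and $w=\gamma U^\top\tau$. The force $d$ enters only the equations for $\dot v$ and $\dot z$. The linearized closed loop therefore has the form
$$
\dot X=\mathcal A_{S_0}X+\mathcal Bd,\qquad w=\mathcal CX,\qquad \mathcal A_S=\mathcal A_{S_0}+\mathcal B\Delta\mathcal C . \tag{10}
$$

Let $\Pi$ be the projection $X\mapsto x$. Differentiating the flow at $X=0$ in Definition 2 gives $\|\Pi e^{t\mathcal A_S}\|\le ce^{-\lambda t}$. Hence $\Pi(sI-\mathcal A_S)^{-1}\mathcal B$ has no poles in $\mathbb C_\lambda$. Denote its blocks for $e_p$ and $\theta$ by $Y_\Delta$ and $\Theta_\Delta$. By (7) and (2),
$$
M_\Delta(s):=\mathcal C(sI-\mathcal A_S)^{-1}\mathcal B=\gamma s^2\,\Sigma E^\top\Theta_\Delta(s),
$$
so $M_\Delta$ has no poles in $\mathbb C_\lambda$ either.

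Set $M=M_0$. The feedback identity $(I-\Delta M)(I+\Delta M_\Delta)=I$ shows that $I-\Delta M(s)$ is invertible on $\mathbb C_\lambda$.

Now take $\Delta=0$, regard $d$ as an external input, and multiply the force balance in (7) by $N^\top$:
$$
ms^2N^\top Y_0=mgE^\top\Theta_0+s^2N^\top S_0J\Theta_0+I .
$$
Since $Y_0$ and $\Theta_0$ are holomorphic at zero, $E^\top\Theta_0=-I/(mg)+O(s^2)$. Thus $M=-s^2L+O(s^4)$.

If $r=1$, replace $M$ by $\operatorname{diag}(M,0)$. The determinant in the statement then involves only $\Delta_{11}\in[-1,1]$, so it is again nonzero. ∎

The matrix $M$ need not be diagonal, and its norm can exceed one. Nevertheless, it determines a bounded scalar function.

**Lemma 2.** *For $M$ as in Lemma 1, there is a holomorphic function $a$ on $\mathbb C_\lambda$ such that $|a|<1$, $a(s)\to0$ as $s\to+\infty$, and*
$$a(s)=-\tfrac12(l_1+l_2)s^2+O(s^4)\qquad\text{as }s\to0 .$$

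*Proof.* Let $\Delta_\varphi$ be the planar rotation by $\varphi$. Put $\zeta=e^{i\varphi}$ and
$$M_\pm=\tfrac12\big[M_{11}+M_{22}\mp i(M_{12}-M_{21})\big].$$
Then $\operatorname{tr}(\Delta_\varphi M)=\zeta M_++\zeta^{-1}M_-$, and therefore
$$
\zeta\det(I-\Delta_\varphi M)=-M_+\zeta^2+(1+\det M)\,\zeta-M_- .
$$

Regard the right-hand side as a polynomial in $\zeta\in\mathbb C$. By Lemma 1, it has no zero on the unit circle for any $s\in\mathbb C_\lambda$. By the argument principle, its number of zeros in the unit disc is constant on the connected set $\mathbb C_\lambda$.

At $s=0$ the polynomial equals $\zeta$. For every $s$ it thus has exactly one zero $a(s)$ in the disc, and this zero is simple. The implicit function theorem shows that $a$ is holomorphic. It satisfies
$$(1+\det M)\,a=M_-+M_+a^2 .$$

Since $|a|<1$ and $M$ is strictly proper, $a(s)\to0$ as $s\to+\infty$. Near zero, (9) gives $M_\pm=-\frac12(l_1+l_2)s^2+O(s^4)$ and $\det M=O(s^4)$. The last equation then gives first $a=O(s^2)$, and next $a=M_-+O(s^6)$. ∎

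**Lemma 3.** *Let $a$ be holomorphic on $\mathbb C_\lambda$, with $|a|\le1$ and $a(s)\to0$ as $s\to+\infty$. If $a(s)=-ls^2+O(s^4)$ at zero, with $l>0$, then $4l\lambda^2<\sqrt2-1$.*

*Proof.* The map $\zeta\mapsto2\lambda\zeta/(1-\zeta)$ sends the unit disc onto $\mathbb C_\lambda$. With $c=4l\lambda^2$, the function
$$
h(\zeta)=-\frac1{\zeta^2}\,a\!\left(\frac{2\lambda\zeta}{1-\zeta}\right)=c+2c\,\zeta+O(\zeta^2)
$$
is holomorphic and nonconstant on the disc. The maximum principle gives $|h|<1$.

Since $h(\zeta)\to0$ as $\zeta\to1^-$, the function $h$ is not an automorphism of the disc. The Schwarz–Pick inequality is therefore strict: $|h'(0)|<1-|h(0)|^2$. This reads $2c<1-c^2$, that is, $c<\sqrt2-1$. ∎

### B. Gain Selection

The following gains make $H$ approximate a multiple of the extremal function for Lemma 3.

**Lemma 4.** *Let $l,\lambda>0$ satisfy $\rho:=4(1+\sqrt2)\,l\lambda^2<1$. Choose $\nu>\lambda(1+\sqrt2\rho)/(1-\rho)$, and define positive gains by*
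$$
s^4+k_\Omega s^3+k_Rs^2+k_Rk_vs+k_Rk_p=(s+\nu)(s+2\lambda)^2(s+\sqrt2\lambda). \tag{11}
$$
*Then $\chi(s)$ and $s^2+k_\Omega s+k_R$ have no zeros in $\overline{\mathbb C}_\lambda$, and $\sup_{\overline{\mathbb C}_\lambda}l|H|<1$.*

*Proof.* The polynomial (11) is $\chi$, and $\nu>\lambda$, so its zeros lie outside $\overline{\mathbb C}_\lambda$. Comparing coefficients gives
$$k_\Omega=\nu+(4+\sqrt2)\lambda,\qquad k_R=(4+\sqrt2)\lambda\nu+4(1+\sqrt2)\lambda^2 .$$
Thus $k_\Omega>2\lambda$ and $k_R>\lambda k_\Omega$. The quadratic $(s-\lambda)^2+k_\Omega(s-\lambda)+k_R$ then has positive coefficients, so it is Hurwitz.

The two lowest coefficients in (11) give
$$
lH(s)=\frac{\rho}{s+\nu}\left(\frac{s}{s+2\lambda}\right)^{2}
\left[\nu\,\frac{s+(2-\sqrt2)\lambda}{s+\sqrt2\lambda}+(2-\sqrt2)\lambda\,\frac{s}{s+\sqrt2\lambda}\right].
$$
For $\operatorname{Re}s\ge-\lambda$, comparison of real parts shows that $|s+\nu|\ge\nu-\lambda$ and
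$$
\left|\frac{s}{s+2\lambda}\right|\le1,\qquad
\left|\frac{s+(2-\sqrt2)\lambda}{s+\sqrt2\lambda}\right|\le1,\qquad
\left|\frac{s}{s+\sqrt2\lambda}\right|\le1+\sqrt2 .
$$
Hence $l|H|\le\rho(\nu+\sqrt2\lambda)/(\nu-\lambda)$, which is less than one by the choice of $\nu$. ∎

The filter (6) is designed to produce the matrix in the next lemma.

**Lemma 5.** *Let $a,b\in\mathbb C$ with $|a|,|b|<1$, and let $\Delta$ be a $2\times2$ contraction. Then*
$$
Z=\begin{bmatrix}1+ab&0\\0&1-ab\end{bmatrix}+\Delta\begin{bmatrix}a+b&0\\0&a-b\end{bmatrix}
$$
*is invertible.*

*Proof.* In the standard basis $e_1,e_2$ of $\mathbb R^2$, the columns of $Z$ are
$$
\tfrac12\sum_{\epsilon=\pm1}(1+\epsilon a)(1+\epsilon b)(e_1+\epsilon\Delta e_1),\qquad
\tfrac12\sum_{\epsilon'=\pm1}(1+\epsilon'a)(1-\epsilon'b)(e_2+\epsilon'\Delta e_2).
$$
Put $\delta_{\epsilon\epsilon'}=\det\big(I+\Delta\operatorname{diag}(\epsilon,\epsilon')\big)$. Bilinearity of the determinant gives
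$$
\frac{4\det Z}{(1-a^2)(1-b^2)}
=\delta_{++}\frac{1+a}{1-a}+\delta_{--}\frac{1-a}{1+a}
+\delta_{+-}\frac{1+b}{1-b}+\delta_{-+}\frac{1-b}{1+b}. \tag{12}
$$

The real function $t\mapsto\det(I+t\Delta\operatorname{diag}(\epsilon,\epsilon'))$ equals one at $t=0$ and has no zero on $[0,1)$. Hence every $\delta_{\epsilon\epsilon'}$ is nonnegative. Setting $a=b=0$ in (12) shows that their sum is four.

Each fraction on the right of (12) has positive real part. The sum therefore has positive real part, and $\det Z\ne0$. ∎

### C. Closed-Loop Error Dynamics

Define $y=N^\top q$, $\bar y=Pq$, $\phi=E^\top\theta$ and $\psi=\theta-T\phi\in\ker E^\top$.

**Lemma 6.** *Under (3)–(5), the linearized closed loop is*
$$
\ddot\psi+k_\Omega\dot\psi+k_R\psi=0, \tag{13a}
$$
$$
\ddot\phi+k_\Omega\dot\phi+k_R\phi=-\tfrac1g\,n\!\left(\tfrac d{dt}\right)(y+\xi), \tag{13b}
$$
$$
\ddot y=g\phi+g\Delta L\ddot\phi+\tfrac1mN^\top(S-S_0)J\ddot\psi, \tag{13c}
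$$
$$
\ddot{\bar y}+2\kappa\dot{\bar y}+\kappa^2\bar y=\tfrac1mP(S-S_0)J\ddot\theta, \tag{13d}
$$
*together with (6) if the filter is used. Here $\Delta=\gamma^{-1}N^\top(S-S_0)U$, which ranges over all $r\times r$ contractions as $S$ ranges over $\mathcal S$.*

*Proof.* To first order, $\dot q=q_v$ and $e_R=\theta-\theta_d$. Equations (3)–(5) give
$$\ddot\theta+k_\Omega\dot\theta+k_R\theta=-\tfrac1g\,T\,n\!\left(\tfrac d{dt}\right)(y+\xi).$$
Multiplying by $I-TE^\top$ and by $E^\top$ yields (13a) and (13b).

Also to first order, $\tilde f=P(f_r-mge_3)-mgP(\theta\times e_3)$. By (7),
$$m\ddot q=mgNE^\top\theta+P(f_r-mge_3)+(S-S_0)J\ddot\theta .$$
By (2), $J\ddot\theta=U\Sigma\ddot\phi+J\ddot\psi$. Multiplying by $N^\top$ and by $P$ yields (13c) and (13d).

The last assertion holds because $N$ and $U$ have orthonormal columns. ∎

### D. Optimal Rates

**Theorem 1.** *For system (1) with $\operatorname{rank}A\in\{1,2\}$ and any $S_0$, some admissible controller guarantees the rate $\lambda>0$ if and only if*
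$$
\lambda<\lambda_\star:=\sqrt{\frac{(\sqrt2-1)\,mg}{2\gamma\,(j_1+j_2)}} .
$$
*Every such rate is guaranteed by the filtered law, with $\kappa=2\lambda$ and the gains of Lemma 4 for $l=(l_1+l_2)/2$. The filter state decays at the same rate.*

*Proof.* With $l=(l_1+l_2)/2$, the inequality $\lambda<\lambda_\star$ is equivalent to $4l\lambda^2<\sqrt2-1$, and hence to $\rho<1$. Necessity follows from Lemmas 1–3.

For sufficiency, fix $S\in\mathcal S$. Consider a complex solution of (6) and (13) proportional to $e^{st}$, with $s\in\overline{\mathbb C}_\lambda$. We show that it vanishes.

By Lemma 4, $\psi=0$ and $\chi(s)\neq0$. The filter gives $\eta=\phi/\chi(s)$ and $\xi=\frac g4(l_1^2-l_2^2)H(s)D\phi$. Multiply (13b) by $s^2$, substitute (13c), and divide by $\chi(s)$:
$$
\Big[I+\tfrac14(l_1^2-l_2^2)H(s)^2D+H(s)\Delta L\Big]\phi=0 . \tag{14}
$$

Put $a=\frac12(l_1+l_2)H(s)$ and $b=\frac12(l_1-l_2)H(s)$. Lemma 4 gives $|b|\le|a|<1$. If $r=2$, the matrix in (14) is the matrix $Z$ of Lemma 5. If $r=1$, it is the first entry of the diagonal matrix $Z$ associated with $\operatorname{diag}(\Delta,0)$. In both cases it is invertible, so $\phi=0$.

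It follows that $\theta=0$ and $\eta=\xi=0$. Equations (13b) and (13c) reduce to $n(s)y=0$ and $s^2y=0$. Since $n(0)\ne0$, we get $y=0$. Finally, (13d) gives $(s+2\lambda)^2\bar y=0$, so $\bar y=0$.

Thus $\mathcal A_S+\lambda I$ is Hurwitz for every $S\in\mathcal S$. A strict quadratic Lyapunov function for one of these matrices remains strict for nearby $S$. By (8), it satisfies $\dot V\le-2\lambda V$ near the origin for the corresponding nonlinear closed loops. Finitely many such neighborhoods cover $\mathcal S$. This gives uniform $c,\varepsilon>0$ with $\|X(t)\|\le ce^{-\lambda t}\|X(0)\|$ whenever $\|X(0)\|<\varepsilon$. ∎

For certified rates we use the following result of Khargonekar, Petersen and Zhou [13].

**Quadratic stability criterion.** *Let $\mathcal A,\mathcal B,\mathcal C$ be real matrices. There is $Q\succ0$ such that*
$$Q(\mathcal A+\mathcal B\Delta\mathcal C)+(\mathcal A+\mathcal B\Delta\mathcal C)^\top Q\prec0$$
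*for all contractions $\Delta$ if and only if $\mathcal A$ is Hurwitz and $\sup_{\operatorname{Re}s\ge0}\|\mathcal C(sI-\mathcal A)^{-1}\mathcal B\|<1$.*

**Theorem 2.** *In the setting of Theorem 1, some admissible controller certifies the rate $\lambda>0$ if and only if*
$$
\lambda<\lambda_\circ:=\sqrt{\frac{(\sqrt2-1)\,mg}{4\gamma\,j_1}} .
$$
*Every such rate is certified by the static law, with $\kappa=2\lambda$ and the gains of Lemma 4 for $l=l_1$.*

*Proof.* Suppose that $V$ certifies $\lambda$. Then Lemma 1 applies. Let $Q\succ0$ be the Hessian of $V$ at the origin. The second-order terms of $\dot V\le-2\lambda V$ give
$$Q\mathcal A_S+\mathcal A_S^\top Q\preceq-2\lambda Q\qquad\text{for all }S\in\mathcal S .$$
For every $\lambda'<\lambda$, the criterion therefore applies to the matrices $\mathcal A_{S_0}+\lambda'I$, $\mathcal B$, $\mathcal C$ from (10). Hence $\|M(s)\|\le1$ on $\mathbb C_\lambda$. By (9), Lemma 3 applies to $a=M_{11}$ with $l=l_1$, and it gives $\lambda<\lambda_\circ$.

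Conversely, let $\lambda<\lambda_\circ$ and use the static law. System (13) is block lower triangular in the states
$$X_1=(\psi,\dot\psi),\qquad X_2=(y,\dot y,\phi,\dot\phi),\qquad X_3=(\bar y,\dot{\bar y}).$$
The first and third diagonal blocks do not depend on $S$, and they have no eigenvalues in $\overline{\mathbb C}_\lambda$.

The second block consists of (13b) and $\ddot y=g(\phi+d)$, closed by $d=\Delta w$ with $w=L\ddot\phi$. By (13b), $w$ is a linear function of $X_2$. For $\Delta=0$, the characteristic polynomial is $\chi^r$ and the transfer matrix from $d$ to $w$ is $-H(s)L$. By Lemma 4, the criterion applies to this block shifted by $\lambda I$.

Each isolated block thus has a positive definite quadratic form $V_i$ with $\dot V_i+2\lambda V_i\le-\|X_i\|^2$ for all $S\in\mathcal S$. Take
$$V=V_1+\epsilon^2V_2+\epsilon^4V_3 .$$
In the coordinates $(X_1,\epsilon X_2,\epsilon^2X_3)$, the off-diagonal blocks are $O(\epsilon)$, uniformly on $\mathcal S$. For small $\epsilon>0$, the form $\dot V+2\lambda V$ is therefore uniformly negative definite along (13). It dominates the remainder in (8) near the origin, so $V$ certifies $\lambda$. ∎

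**Remark 2.** Neither limit depends on $S_0$. A known spurious force, however large, does not reduce the attainable local rate, although it may make the position output non-minimum phase. Doubling the limit requires reducing the calibration error $\gamma$ by a factor of four. For example, $m=2$ kg, $j_1=j_2=0.03$ kg·m² and $\gamma=2$ m⁻¹ give $\lambda_\star\approx5.8$ s⁻¹.

**Remark 3.** The ratio $\lambda_\star/\lambda_\circ=\sqrt{2j_1/(j_1+j_2)}$ lies in $[1,\sqrt2]$. If $j_1=j_2$, every rate that an admissible controller can guarantee is certified by the static geometric law. The theorems also quantify the benefit of a decoupled plane, a direction for future work in [1]. For $J=jI$, a second decoupled direction multiplies $\lambda_\star$ by exactly $\sqrt2$ and leaves $\lambda_\circ$ unchanged.

### E. Stability Region of the Static Law

**Proposition 1.** *For any positive gains, the static law (3)–(5) makes hover locally exponentially stable for every constant $S\in\mathcal S$ if and only if*
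$$
k_Rk_v>k_pk_\Omega,\qquad (k_\Omega-l_1k_Rk_v)(k_Rk_v-k_pk_\Omega)>k_Rk_v^2, \tag{15}
$$
*and*
$$
\sqrt{l_1l_2}\;\sup_{\omega\in\mathbb R}|H(i\omega)|<1 . \tag{16}
$$

*Proof.* Local exponential stability is equivalent to $\mathcal A_S$ being Hurwitz. The diagonal blocks from (13a) and (13d) are always Hurwitz. The remaining block has characteristic polynomial
$$\det(\chi I+s^2n\,\Delta L)=\prod_i\big(\chi+\mu_is^2n\big),$$
where the $\mu_i$ are the eigenvalues of $\Delta L$.

As $\Delta$ ranges over the contractions, these eigenvalues fill the set
$$[-l_1,l_1]\cup\{\mu\in\mathbb C:|\mu|\le\sqrt{l_1l_2}\}.$$
This is immediate for $r=1$. For $r=2$, real eigenvalues are bounded by $l_1$, and nonreal ones satisfy $|\mu|^2=\det(\Delta L)\le l_1l_2$. Diagonal contractions give the whole interval. For $\Delta=t\Delta_\varphi$ with $0\le t\le1$, the determinant of $\Delta L$ is $t^2l_1l_2$ and its trace is $t(l_1+l_2)\cos\varphi$. Since $l_1+l_2\ge2\sqrt{l_1l_2}$, these matrices give the whole disc.

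For real $\mu$,
$$\chi+\mu s^2n=s^4+(k_\Omega+\mu k_Rk_v)s^3+k_R(1+\mu k_p)s^2+k_Rk_vs+k_Rk_p .$$
By the Routh–Hurwitz test, this polynomial is Hurwitz exactly when
$$k_\Omega+\mu k_Rk_v>0,\qquad (k_\Omega+\mu k_Rk_v)(k_Rk_v-k_pk_\Omega)>k_Rk_v^2 .$$
These inequalities hold on $[-l_1,l_1]$ if and only if (15) holds. In that case $\chi$ is Hurwitz.

For the disc, we need $1+\mu H(s)\ne0$ whenever $\operatorname{Re}s\ge0$ and $|\mu|\le\sqrt{l_1l_2}$. Since $H$ is stable and strictly proper, the maximum principle shows that this is equivalent to (16). ∎

## IV. Conclusions

For the canonical underactuated vehicle, we found the exact local hovering rate available to $C^1$ time-invariant controllers of finite order when the coupling lies in a spectral-norm ball. The rate depends only on the weight, the radius of the ball and the sum of the effective tilt inertias. A geometric controller with an explicit filter approaches it. Without the filter, the same structure approaches the best rate that a common Lyapunov function can certify.

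The results are local. Our gains grow without bound as the rate approaches its limit, and we give no estimate of the region of attraction. Time-varying and discontinuous controllers are outside the analysis, and periodic feedback is known to enlarge robustness margins in other settings [16]. For time-varying couplings and admissible controllers, the optimal rate lies between $\lambda_\circ$ and $\lambda_\star$. It is therefore determined when $j_1=j_2$, and its value for $j_1>j_2$ is left open.

## References

[1] S. Orelli, M. Mizzoni and A. Franchi, "Stability analysis of geometric control for a canonical class of underactuated aerial vehicles with spurious forces," arXiv:2602.10961, February 2026.

[2] J. Hauser, S. Sastry and G. Meyer, "Nonlinear control design for slightly non-minimum phase systems: Application to V/STOL aircraft," *Automatica*, vol. 28, 1992.

[3] T. J. Koo and S. Sastry, "Output tracking control design of a helicopter model based on approximate linearization," *IEEE Conf. on Decision and Control*, 1998.

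[4] P. Martin, S. Devasia and B. Paden, "A different look at output tracking: Control of a VTOL aircraft," *Automatica*, vol. 32, 1996.

[5] F. Lin, W. Zhang and R. D. Brandt, "Robust hovering control of a PVTOL aircraft," *IEEE Trans. Control Systems Technology*, vol. 7, 1999.

[6] G. Michieletto, M. Ryll and A. Franchi, "Control of statically hoverable multi-rotor aerial vehicles and application to rotor-failure robustness for hexarotors," *IEEE Int. Conf. on Robotics and Automation*, 2017.

[7] T. Lee, M. Leok and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," *IEEE Conf. on Decision and Control*, 2010.

[8] G. Michieletto, A. Cenedese, L. Zaccarian and A. Franchi, "Hierarchical nonlinear control for multi-rotor asymptotic stabilization based on zero-moment direction," *Automatica*, vol. 117, 2020.

[9] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

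[10] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automatic Control*, vol. 30, 1985.

[11] A. Rantzer and A. Megretski, "A convex parameterization of robustly stabilizing controllers," *IEEE Trans. Automatic Control*, vol. 39, 1994.

[12] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young and J. C. Doyle, "A formula for computation of the real stability radius," *Automatica*, vol. 31, 1995.

[13] P. P. Khargonekar, I. R. Petersen and K. Zhou, "Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory," *IEEE Trans. Automatic Control*, vol. 35, 1990.

[14] W. Wu, J. Chen, M. R. Jovanović and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882, 2024.

[15] S. Z. Khong, X. Mao, L. Qiu and A. Ringh, "On the real angular stability radius for sectorial matrices," arXiv:2608.30843, 2026.

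[16] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automatic Control*, vol. 30, 1985.

## Appendix

### A. Choice of the Heading Vector

Let $r=2$. In [1], the desired attitude is $R_d=R_wR_b$. Here $R_b$ is a constant rotation that fixes $e_3$ in our frame, and $R_w=[w_1\ w_2\ w_3]$ is built from a constant heading vector $\hat r_1$:
$$
w_3=\frac{f_r}{\|f_r\|},\qquad w_2=\frac{w_3\times\hat r_1}{\|w_3\times\hat r_1\|},\qquad w_1=w_2\times w_3 .
$$
We choose $\hat r_1$ and $R_b$ so that (4) holds.

Put $u=J^2e_3/\|J^2e_3\|$, so that $u^\top e_3>0$. Let $u'$ be a unit vector orthogonal to $e_3$ and $u$, and set $\hat r_1=u'\times u$. Then $e_3\times\hat r_1=(u^\top e_3)u'$, so $R_w$ is smooth near $f_r=mge_3$, where $w_2=u'$. Take $R_b=R_w(mge_3)^\top$. This gives $R_d=I$ at hover, and $R_de_3=w_3$ and $R_du'=w_2$ nearby.

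Linearizing $R_de_3=w_3$ and $\hat r_1^\top R_du'=0$ gives
$$E^\top\theta_d=\tfrac1{mg}N^\top f_r,\qquad u^\top\theta_d=0 .$$
These three equations determine $\theta_d$, because $u$ is not horizontal. Since $E^\top T=I$ and $e_3^\top J^2T=e_3^\top E\Sigma^2=0$, their solution is the linear term in (4).

If $d_\star$ is a principal axis, then $u=e_3$ and any horizontal heading vector works.

### B. The Gain Conditions of [1]

This subsection uses the notation of [1], whose scalar gains are not normalized by $m$ or $J$. In the February 2026 version, the first hypothesis of [1, Theorem 1] implies $0\le c_1<k_v$, $c_2>0$ and $W_1\succeq0$. The second hypothesis is
$$
\|W_{12}+W_{21}\|^2<4\,\lambda_{\min}(W_1)\,\lambda_{\min}(W_2). \tag{17}
$$
We show that the two are incompatible.

The constant $\alpha$ of [1] satisfies $\alpha\ge1/(m\underline f)\ge1/(m^2g)$. Put $t=c_2/\lambda_{\max}(J)$. Dropping terms of known sign from the definitions of the four $2\times2$ matrices gives
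$$
(W_{12}+W_{21})_{11}\ge\frac{k_Rk_pk_v}{m^2g},\qquad (W_{12}+W_{21})_{21}\ge mg,\qquad (W_1)_{11}\le\frac{c_1k_p}{m},
$$
$$
(W_2)_{11}\le tk_R,\qquad (W_2)_{12}\le-\tfrac12tk_\Omega,\qquad (W_2)_{22}\le k_\Omega .
$$

The squared norm of $W_{12}+W_{21}$ is at least the squared norm of its first column, and hence at least twice the product of that column's entries. The left side of (17) is therefore at least $2k_Rk_pk_v/m$.

On the other hand, $0\le\lambda_{\min}(W_1)\le k_pk_v/m$. Testing $W_2$ on the vector $(1,t)$ gives
$$\lambda_{\min}(W_2)\le\frac{tk_R}{1+t^2}\le\frac{k_R}{2}.$$
The right side of (17) is thus at most $2k_Rk_pk_v/m$.

Hence (17) fails whenever the first hypothesis holds, even for $\gamma=0$. This concerns only those sufficient conditions. By Theorem 2 and Remark 1, the control law itself does stabilize hover locally for every $\gamma$, once its gain matrices and heading vector are chosen as above.
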